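# Post-selection intervals can be shortened in every sample: a flat-prior approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference after selection usually reduces to a confidence interval for the mean of a truncated Gaussian. The two standard choices, the equal-tailed interval and the uniformly most accurate unbiased (UMAU) interval, are often very wide. Bayes-assisted methods shorten them on average under a prior, while lengthening them in other samples. We show that no such trade is needed under polyhedral selection. For every truncation interval, confidence level and observation, the Bayes-assisted interval with a flat prior is strictly shorter than the equal-tailed interval, which in turn is strictly shorter than the UMAU interval. All three have the same exact conditional coverage. Up to a fixed additive term, the flat-prior interval saves at least 21% of the equal-tailed length at the 90% level. The proportion we obtain is the best possible, and no valid procedure improves on this interval in every sample. Over many selected signals, its total length is first-order optimal even against an oracle who knows the prior. Finally, the standard intervals are inadmissible whenever the selection region has a gap, as under two-sided thresholding.

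## 1 Introduction

This paper shows that the standard selection-adjusted confidence intervals can be shortened for every data set, with no loss of coverage and no prior information. We work with an observation $y\sim N(\theta,1)$ that is reported only if it falls in a region $S$. With $S$ an interval, this model underlies conditional inference after the lasso (Lee et al., 2016), stepwise regression (Tibshirani et al., 2016), screening of many means (Reid et al., 2017) and the choice of a winner (Andrews et al., 2024).

These methods typically invert equal-tailed tests, while the optimality theory of Fithian et al. (2014) leads to the UMAU interval. Length is a known weakness. Kivaranovic and Leeb (2021) proved that the equal-tailed interval has infinite expected length when $S$ is bounded on one side. Hoff and Tokdar (2025) proved the same on a half-line for every conditionally valid procedure. The usual remedies change the problem, by randomizing the selection (e.g. Kivaranovic and Leeb, 2024) or by weakening the guarantee (Andrews et al., 2024).

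Another line of work keeps the problem and changes the tests. Weinstein et al. (2013) invert shortest acceptance regions, among others, for $S=\{|y|>t\}$. Woody et al. (2022) build on Pratt (1963) and Yu and Hoff (2018) to minimize length on average under a prior. They call the result the selection-adjusted "frequentist assisted by Bayes" (saFAB) procedure. In their examples it is shorter for common observations and longer for rare ones. Closest to our question is Ota (2026), who studies the lasso with Gaussian design in proportional dimensions, where the truncation interval shrinks to a point. In that limit, Ota determines and attains the largest proportional reduction of the equal-tailed length that is possible with probability tending to one.

It remains to ask whether a single procedure can: (i) keep exact conditional coverage; (ii) be shorter than the standard intervals for every truncation interval and every observation, without asymptotics; and (iii) admit no further improvement of this kind. We prove that saFAB with a flat prior does all three. The construction itself is old. It is the rule of Sterne (1954), whose length summed over the sample space is minimal (Crow, 1956), and it is the shortest-acceptance-region rule of Weinstein et al. (2013). Our contributions are the comparison at each sample point and the matching optimality results.

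## 2 Three selection-adjusted intervals

### 2.1 Spending functions

Let $S$ be a finite union of open intervals with disjoint closures. Given selection, the observation $Y$ has density
$$
f_\theta(y)=\phi(y-\theta)\mathbf 1(y\in S)/Z(\theta),\qquad Z(\theta)=\int_S\phi(x-\theta)\,dx,
$$
with distribution function $F_\theta$ and law $\Pr_\theta$. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. A procedure $C$ with a Borel graph is *valid* if $\Pr_\theta\{\theta\in C(Y)\}\ge1-\alpha$ for all $\theta$, and *exact* if equality always holds. Its length $|C(y)|$ is Lebesgue measure, and its acceptance regions are $A(\theta)=\{y\in S:\theta\in C(y)\}$.

Any measurable spending function $w:\mathbb R\to[0,1]$ gives an exact procedure through
$$
A(\theta)=\{y\in S:\ \alpha w(\theta)\le F_\theta(y)\le1-\alpha+\alpha w(\theta)\}.
$$
The equal-tailed interval $C^E$ has $w=1/2$. The UMAU interval $C^U$ chooses $w(\theta)$ so that $Y$ is uncorrelated with $\mathbf 1\{Y\in A(\theta)\}$ under $\Pr_\theta$ (Lehmann and Romano, 2005, §4.2). Woody et al. (2022) use the name UMAU for $C^E$, but under truncation the two intervals differ.

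### 2.2 The flat-prior interval

The saFAB procedure minimizes the mass of each $A(\theta)$ under the marginal density $m_S$ of the selected observations. With a flat prior and selection acting jointly on $(\theta,y)$, this marginal is constant on $S$. The optimal region then consists of the points of $S$ nearest to $\theta$. Inverting these regions gives
$$
C^F(y)=\{\theta:\ p(\theta;y)\ge\alpha\},\qquad p(\theta;y)=\Pr\nolimits_\theta(|Y-\theta|\ge|y-\theta|). \tag{1}
$$
Thus $C^F$ uses the ordinary two-sided $z$-statistic, calibrated under the truncated law. It is exact because $|Y-\theta|$ has a continuous distribution. When $S$ is an interval, $C^F(y)$ is an interval containing $y$, and each endpoint solves one monotone equation (Lemma 2).

### 2.3 Toy example

Take $S=(2,\infty)$ and $\alpha=0.1$, so that the unadjusted interval has length $3.29$. Table 1 gives rounded values.

| $y$ | $C^E(y)$ | Length | $C^F(y)$ | Length |
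|---|---|---|---|---|
| 2.2 | $[-12.8,\ 3.2]$ | 16.0 | $[-9.3,\ 3.7]$ | 13.0 |
| 3 | $[-0.19,\ 4.60]$ | 4.79 | $[0.58,\ 4.63]$ | 4.04 |
| 5 | $[3.31,\ 6.64]$ | 3.34 | $[3.57,\ 6.64]$ | 3.08 |

*Table 1: Equal-tailed and flat-prior 90% intervals.*

The intervals are not nested, since both endpoints move up. What has to be proved is that the lower endpoint always moves further.

## 3 Comparing lengths sample by sample

### 3.1 Main ordering result

Define
$$
\kappa_F=\log\frac1\alpha,\qquad\kappa_E=\log\frac{2-\alpha}{\alpha},\qquad\rho=\frac{\kappa_F}{\kappa_E}\in(1/2,1).
$$
The ratio $\rho$ is $0.782$ at $\alpha=0.1$ and $0.818$ at $\alpha=0.05$.

**Theorem 1.** *Suppose that $S=(l,r)$, with at least one endpoint finite. For every $\alpha\in(0,1)$ and every $y\in S$ the following statements hold:*

- *The three lengths are strictly ordered:*
$$
|C^F(y)|<|C^E(y)|<|C^U(y)|. \tag{2}
$$
- *Long intervals are shortened in proportion:*
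$$
|C^F(y)|\le\rho\,|C^E(y)|+\tfrac32z. \tag{3}
$$

*Proof.* See Appendix B.

The UMAU interval is therefore always the longest of the three. This is consistent with its optimality, which holds only among unbiased procedures. The gain of $C^F$ comes from splitting the error unequally, so either of its one-sided error rates may be as large as $\alpha$.

Theorem 1 holds for all $l$ and $r$, so these may depend on other data. Let $X\sim N(\mu,\Sigma)$ with $\Sigma$ known, let the selection event be $\{BX\le c\}$, and let the target be $\eta^\top\mu$. Put $\sigma^2=\eta^\top\Sigma\eta>0$. Given selection and the residual $X-\Sigma\eta\,\eta^\top X/\sigma^2$, the statistic $\eta^\top X/\sigma$ is $N(\eta^\top\mu/\sigma,1)$ truncated to an interval determined by that residual (Lee et al., 2016, §5).

**Corollary 1.** *After any such polyhedral selection, $\sigma C^F(\eta^\top X/\sigma)$ has exact conditional coverage. It is strictly shorter than the equal-tailed and UMAU intervals almost surely on the event that the truncation interval is not the whole line. Off that event, the three coincide.*

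### 3.2 Optimality of the flat prior

The next result allows competitors that are conservative or disconnected.

**Theorem 2.** *Let $S$ be as in Theorem 1 and let $C$ be valid.*

- *If $|C(y)|\le|C^F(y)|$ for almost all $y\in S$, then the graphs of $C$ and $C^F$ agree up to a null set.*
- *If $|C(y)|\le\rho'|C^E(y)|+K$ for almost all $y\in S$, with constants $\rho',K\ge0$, then $\rho'\ge\rho$.*

*Proof.* See Appendix C.

We may also ask how much is lost by not learning the prior. Expected lengths are infinite here, so we compare the total lengths actually reported. Let $0<x_1<x_2$ solve
$$
e^{-x_1}-e^{-x_2}=1-\alpha,\qquad x_1e^{-x_1}=x_2e^{-x_2},
$$
and put $\kappa_U=x_2-x_1$. The three constants $\kappa$ describe intervals for an exponential rate. They parallel the classical comparison for a normal variance by Tate and Klett (1959), and $\kappa_E$ appears in Kivaranovic and Leeb (2021).

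**Theorem 3.** *Let $S$ be as in Theorem 1. Suppose that the selected observations $Y_1,\dots,Y_n$ are independent with a density $m_S$ that has a finite positive limit at each finite endpoint of $S$. Let $M$ be the sum of these limits.*

- *For $j\in\{F,E,U\}$,*
$$
\frac1{n\log n}\sum_{i=1}^n|C^j(Y_i)|\to M\kappa_j\quad\text{in probability.}
$$
- *For every $\epsilon>0$, uniformly over valid procedures $C$,*
$$
\Pr\Big\{\sum_{i=1}^n|C(Y_i)|\le(1-\epsilon)\sum_{i=1}^n|C^F(Y_i)|\Big\}\to0 .
$$

*Proof.* See Appendix C.

Under joint selection, the condition on $m_S$ holds for every proper prior. At the 90% level, then, $C^F$ asymptotically saves about 22% of the total equal-tailed length and 40% of the total UMAU length, whatever the distribution of signals.

The second statement covers the oracle saFAB procedure. It also covers the empirical Bayes procedure of Woody et al. (2022) with a fixed number of equal folds: condition on the other folds and apply the statement to each fold in turn. The leading term exceeds order $n$ only by a logarithm, so a good prior may still help at moderate $n$.

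### 3.3 Selection regions with gaps

Call a procedure *improvable* if some exact procedure is no longer for every $y\in S$ and is strictly shorter on a set of positive measure.

**Theorem 4.** *Let $S$ be a finite union of open intervals with disjoint closures. Each of $C^E$ and $C^U$ is improvable if and only if $S\ne\mathbb R$.*

*Proof.* See Appendix D.

This includes $S=\{|y|>t\}$, the main example of Woody et al. (2022). The conclusion for regions with gaps is weaker than Theorem 1. The improved sets are local modifications of the standard ones, they can be disconnected, and we do not claim that the gain is large.

## 4 Discussion

Under polyhedral selection, replacing the equal-tailed $p$-value by (1) shortens every reported interval and needs no additional input. Two questions remain open. First, when $S$ has a gap, we do not know whether an improvement exists that is always an interval. Second, our proofs use both the Gaussian likelihood and hard truncation, so truncated $t$ statistics and randomized selection need separate study.

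## Appendix A. Preliminaries

For fixed $y\in S$, the function $Q(\theta)=1-F_\theta(y)$ increases strictly from 0 to 1. Define $t_p=t_p(y)$ by $Q(t_p)=p$, so that $C^E(y)=[t_{\alpha/2},t_{1-\alpha/2}]$. Put
$$
G_\theta(p)=\int_0^p\{E_\theta Y-F_\theta^{-1}(q)\}\,dq .
$$
This function is strictly concave and vanishes at 0 and 1. Moreover,
$$
Q'(\theta)=\operatorname{cov}_\theta\{Y,\mathbf 1(Y>y)\}=G_\theta\{F_\theta(y)\}. \tag{4}
$$
The UMAU spending function $w^U(\theta)$ is the root of
$$
G_\theta(1-\alpha+\alpha w)-G_\theta(\alpha w)=0. \tag{5}
$$
The left side decreases strictly in $w$, from a positive to a negative value. So the root is unique, lies in $(0,1)$, and is continuous in $\theta$.

The first lemma is standard (cf. Lehmann and Romano, 2005, §5.5).

**Lemma 1.** *Both $C^E(y)$ and $C^U(y)$ are intervals $[L,U]$ with $L<U$. As functions of $x=F_0(y)$, the endpoints extend to increasing homeomorphisms from $(0,1)$ onto $\mathbb R$.*

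*Proof.* Write the acceptance region in the coordinate $x$ as $[x_-(\theta),x_+(\theta)]$. It suffices to show that the continuous functions $x_\pm$ increase strictly from 0 to 1. For $C^E$ this follows from the monotone likelihood ratio.

For $C^U$, we have $\Pr_{\theta'}\{A(\theta)\}<1-\alpha$ whenever $\theta'\ne\theta$. Indeed, the likelihood ratio is strictly convex in $y$, so it lies below a chord on $A(\theta)$ and above that line elsewhere, and linear functions are uncorrelated with $\mathbf 1_{A(\theta)}$.

For $\theta<\theta'$, the function $\mathbf 1_{A(\theta')}-\mathbf 1_{A(\theta)}$ thus has negative mean at $\theta$ and positive mean at $\theta'$. This rules out nested regions. The monotone likelihood ratio also rules out a shift to the left. So both endpoints increase strictly.

As $\theta\to\infty$, coverage forces $x_+\to1$. If $x_-\to x^*<1$, then $\Pr_{\theta'}\{F_0(Y)>x^*\}\le1-\alpha$ for every $\theta'$, which fails for large $\theta'$. The limit $\theta\to-\infty$ is symmetric. ∎

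From here until Appendix D, let $S=(l,r)\ne\mathbb R$, and put $a=y-l$ and $b=r-y$.

**Lemma 2.** *We have $C^F(y)=[L^F,U^F]$, where $L^F<y<U^F$ and $p(L^F;y)=p(U^F;y)=\alpha$. Call $L^F$ free if $2L^F-y\ge l$, call $U^F$ free if $2U^F-y\le r$, and call an endpoint pinned otherwise. A free endpoint is at distance less than $z$ from $y$. A pinned $L^F$ equals $t_\alpha$, and a pinned $U^F$ equals $t_{1-\alpha}$.*

*Proof.* Let $\theta<y$ and $d=y-\theta$. If $\theta-d\le l$, then $p(\theta;y)=Q(\theta)$, which is increasing. If $\theta-d\ge l$, then
$$
1-p(\theta;y)=\{2\Phi(d)-1\}/Z(\theta). \tag{6}
$$
In this range $Z(\theta)\ge2\Phi(d)-1$, and $|Z'(\theta)|=|\phi(l-\theta)-\phi(r-\theta)|\le\phi(d)$. The logarithmic derivative of (6) is therefore at most $-\phi(d)/\{2\Phi(d)-1\}<0$.

Hence $p(\cdot\,;y)$ increases strictly on $(-\infty,y]$, and $p(y;y)=1$. Its limit at $-\infty$ is 0: use $p=Q$ if $l$ is finite, and (6) otherwise. At a free endpoint, (6) gives $2\Phi(d)-1=(1-\alpha)Z<1-\alpha$, so $d<z$. Reflection handles $\theta>y$. ∎

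**Lemma 3.** *For $0<p<q<1$, with the convention $1/\infty=0$,*
$$
t_q-t_p\ge\max\Big\{\Phi^{-1}(q)-\Phi^{-1}(p),\ \frac1a\log\frac qp,\ \frac1b\log\frac{1-p}{1-q}\Big\}.
$$
*In particular, $|C^E(y)|\ge\max(2z,\ \kappa_E/a,\ \kappa_E/b)$.*

*Proof.* Let $I=\phi\circ\Phi^{-1}$, which is concave with $I''=-1/I$. Put $p_0=\Phi(l-\theta)\le1-Z$. By concavity and nonnegativity of $I$,
$$
f_\theta\{F_\theta^{-1}(p)\}=I(p_0+Zp)/Z\ge I(p).
$$
Hence $G_\theta''\ge I''$. Both functions vanish at 0 and 1, so $G_\theta\le I$. By (4), $(\Phi^{-1}\circ Q)'\le1$, which gives the first bound.

Let $l$ be finite. The density of $Y-y$ given $Y>y$, divided by the density of $Y-l$, is nonincreasing. So $E_\theta(Y-y\mid Y>y)\le E_\theta(Y-l)$, and
$$
(\log Q)'=E_\theta(Y\mid Y>y)-E_\theta Y\le a .
$$
This gives the second bound. The third is its reflection. ∎

## Appendix B. Proof of main result

### B.1 Flat prior against equal tails

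By Lemma 3, a pinned lower endpoint gains at least $(\log2)/a$ over the equal-tailed one. The key step is that a free upper endpoint loses less than this same amount.

**Lemma 4.** *If $l$ is finite and $U^F$ is free, then $U^F-t_{1-\alpha/2}<(\log2)/a$.*

*Proof.* Translate so that $y=0$. Write $u=U^F>0$ and $s=(\log2)/a$, and define
$$
g(x)=e^{ux-x^2/2},\qquad h(x)=g(-x)=g(2u+x),\qquad H=\int_0^\infty h,\qquad J=\int_0^{2u}g .
$$
Then $\int_0^\infty g=H+J$.

Under $\theta=u$ the density is proportional to $g$ on $(-a,b)$, and the acceptance region is $[0,2u]$. The two rejected tails have $g$-masses $\int_0^ah$ and $\int_0^{b-2u}h$. Their sum $T$ is at most $2H$, and $\alpha=T/(T+J)$. Therefore
$$
\frac{\alpha/2}{1-\alpha/2}=\frac T{T+2J}\le\frac H{H+J}. \tag{7}
$$

Under $\theta=u-s$ the density is proportional to $e^{-sx}g(x)$. We claim that
$$
\frac{F_{u-s}(0)}{1-F_{u-s}(0)}
=\frac{\int_0^ae^{sx}h(x)\,dx}{\int_0^be^{-sx}g(x)\,dx}
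>\frac{\int_0^\infty e^{-sx}h(x)\,dx}{\int_0^\infty e^{-sx}g(x)\,dx}
\ge\frac H{H+J}. \tag{8}
$$

For the strict inequality, consider $e^{sx}\mathbf 1(x<a)-e^{-sx}$ on $(0,\infty)$. It is positive before $a$ and negative after $a$, and its integral is zero because $e^{sa}=2$. Its integral against the strictly decreasing function $h$ is therefore positive.

For the last inequality, note that $g/h=e^{2ux}$ is increasing and $e^{-sx}$ is decreasing. They have negative covariance under the density $h/H$ on $(0,\infty)$, which is the stated inequality.

By (7) and (8), $F_{u-s}(0)>\alpha/2$. That is, $u-s<t_{1-\alpha/2}$. ∎

The first inequality in (2) now follows by cases.

- If both endpoints are free, then $|C^F|<2z\le|C^E|$ by Lemmas 2 and 3.
- If both are pinned, then $C^F=[t_\alpha,t_{1-\alpha}]$ lies strictly inside $C^E$.
- If $L^F$ is pinned and $U^F$ is free, then $l$ is finite, and Lemmas 3 and 4 give
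$$
|C^E|-|C^F|=(t_\alpha-t_{\alpha/2})-(U^F-t_{1-\alpha/2})>0 .
$$

The remaining case is the reflection of the last one.

### B.2 The proportional bound

Suppose that $d=y-L^F>z$. Then $L^F$ is pinned. Removing the upper truncation can only increase $Q$, so with $\bar\Phi=1-\Phi$,
$$
\alpha\le\bar\Phi(d)/\bar\Phi(d-a). \tag{9}
$$
If $d\le a$, this would give $\alpha\le2\bar\Phi(d)<\alpha$. So $d>a$. By log-concavity of $\bar\Phi$, the ratio in (9) is then at most $2\bar\Phi(a)$, and hence $a\le z$.

Writing $\bar\Phi(d)=\int_{d-a}^\infty\phi(x+a)\,dx$ shows that the ratio is also at most $e^{-a(d-a/2)}$. Thus $d\le\kappa_F/a+a/2$. We conclude that, in every case,
$$
y-L^F\le\max\Big(z,\ \frac{\kappa_F}a+\frac z2\Big),\qquad U^F-y\le\max\Big(z,\ \frac{\kappa_F}b+\frac z2\Big). \tag{10}
$$

If neither distance exceeds $z$, then $|C^F|\le2z\le\rho|C^E|+z$. If exactly one does, (3) follows from (10) and $\rho|C^E|\ge\kappa_F\max(1/a,1/b)$. If both do, then both endpoints are pinned, and Lemma 3 and (10) give
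$$
|C^E|-|C^F|\ge\Big(\frac1a+\frac1b\Big)\log2\ge\frac{\log(2-\alpha)}{\kappa_F}\,(|C^F|-z)=\frac{1-\rho}\rho\,(|C^F|-z).
$$
This rearranges to $|C^F|\le\rho|C^E|+(1-\rho)z$, which completes the proof of (3).

### B.3 Equal tails against unbiasedness

We use two comparisons of skewness, both in the convex order of van Zwet (1964). One concerns the truncated laws as $\theta$ varies. The other concerns the distribution functions $Q$ as $y$ varies.

**Lemma 5.** *The function $w^U$ is strictly decreasing.*

*Proof.* Put
$$
x=F_\theta^{-1}(p)-\theta,\qquad\mu=E_\theta Y-\theta,\qquad N=(1-p)\phi(l-\theta)+p\,\phi(r-\theta)>0 .
$$
Differentiating $\Phi(x)=(1-p)\Phi(l-\theta)+p\,\Phi(r-\theta)$ at fixed $p$ gives $\partial_\theta x=-N/\phi(x)$. Since $-G_\theta''(p)=Z/\phi(x)$,
$$
\partial_\theta\log\{-G_\theta''(p)\}=Z'/Z-xN/\phi(x). \tag{11}
$$

Now fix $\theta$ and regard $N$ as a function of $x$. Then $dN/dx=-\mu\phi(x)$, so
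$$
\frac d{dx}\,\frac{xN}{\phi(x)}=\frac{(1+x^2)N}{\phi(x)}-\mu x .
$$
This is positive if $\mu x\le0$. Otherwise we may assume by reflection that $\mu>0$ and $x>0$. With $r'=r-\theta>\mu$, we have $\phi(r')\ge\mu\bar\Phi(r')$, and therefore
$$
N=\phi(r')+\mu\{\Phi(r')-\Phi(x)\}\ge\mu\bar\Phi(x).
$$
Positivity then follows from the Mills ratio bound $(1+x^2)\bar\Phi(x)>x\phi(x)$.

So (11) decreases strictly in $p$. For $\theta<\theta'$, the ratio $G_{\theta'}''/G_\theta''$ is thus strictly decreasing.

Fix $p_0\in(0,1)$ and let $c=G_{\theta'}(p_0)/G_\theta(p_0)$. The function $G_{\theta'}-cG_\theta$ vanishes at $0$, $p_0$ and $1$, and it is first strictly concave and then strictly convex. It is therefore negative on $(p_0,1)$. Take $p_0=\alpha w^U(\theta)$. The left side of (5) at $(\theta',w^U(\theta))$ is then negative, so $w^U(\theta')<w^U(\theta)$. ∎

**Lemma 6.** *If $S$ is bounded, then $\gamma(\theta,y)=f_\theta(y)/Q'(\theta)$ is convex in $\theta$.*

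*Proof.* Translate so that $y=0$. Put $e_\theta(x)=e^{\theta x-x^2/2}$ and $W=\int_{-a}^be_\theta=1/f_\theta(0)$. By (4),
$$
W^2Q'(\theta)=\int_0^b\!\int_{-a}^0(x-x')\,e_\theta(x)e_\theta(x')\,dx'\,dx .
$$
Substitute $s=x+x'$ and $v=x-x'$, and integrate over $|s|<v<\min(2a+s,\,2b-s)$. This gives
$$
W^2Q'(\theta)=\int_{-a}^be_\theta(s)k(s)\,ds,\qquad k(s)=1-e^{-\min\{a(a+s),\ b(b-s)\}} .
$$

Let $\tilde E_\theta$ denote expectation under the density proportional to $e_\theta k$. Put $K=1/k$ and $X=s-k'/k$. Then $\gamma=\tilde E_\theta K$. Since $k$ vanishes at both ends of $S$, integration by parts gives $\tilde E_\theta X=\theta$. Since $k$ is concave, $X$ increases strictly with $s$.

Direct differentiation yields
$$
\frac{dK}{dX}=-\frac{aK(K-1)}{1+a^2K(K-1)}\quad(s<b-a),\qquad
\frac{dK}{dX}=\frac{bK(K-1)}{1+b^2K(K-1)}\quad(s>b-a).
$$
The function $K>1$ decreases on the first range and increases on the second. So the slope is negative and increasing on the first range, and positive and increasing on the second. At $s=b-a$, $X$ jumps upward while $K$ is continuous. Hence $K=\Psi(X)$ for a convex function $\Psi$, taken constant across the jump.

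For any constants $c_0$ and $c_1$, we now have
$$
\gamma(\theta,y)-c_0-c_1\theta=\tilde E_\theta\{\Psi(X)-c_0-c_1X\}.
$$
The integrand changes sign at most twice in $s$, and in the order $+,-,+$ if twice. Integration against the kernel $e^{\theta s}$ cannot increase the number of sign changes, and it preserves their order when the number is unchanged (Karlin, 1968, Ch. 5). So the left side never has the pattern $-,+,-$. A nonconvex function has that pattern for some $c_0,c_1$, so $\gamma$ is convex. ∎

**Lemma 7.** *Let $l$ be finite and let $y\le\bar y=(l+r)/2\in(l,\infty]$. Then $p\mapsto t_{p+1-\alpha}-t_p$ is nonincreasing on $(0,\alpha/2]$.*

*Proof.* First let $r$ be finite, and put $D(p,y)=\partial_pt_p(y)>0$. Implicit differentiation gives $\partial_yt_p=\gamma(t_p,y)$. Hence
$$
\partial_y\log D(p,y)=(\partial_\theta\gamma)(t_p,y),
$$
which is nondecreasing in $p$ by Lemma 6. Integrating from $y$ to $\bar y$ shows that $D(p,y)/D(p,\bar y)$ is nonincreasing in $p$.

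At the midpoint, $D(p,\bar y)=\gamma(\theta,\bar y)/f_\theta(\bar y)$ with $\theta=t_p(\bar y)$. Both $\gamma(\theta,\bar y)$ and $1/f_\theta(\bar y)$ are positive, convex in $\theta$ and symmetric about $\bar y$. So $D(p,\bar y)$ is a nondecreasing function of $|p-1/2|$.

For $p\le\alpha/2$, the point $p+1-\alpha$ lies in $[p,1-p]$. The two monotonicity properties together give $D(p+1-\alpha,y)\le D(p,y)$, as required. The half-line case follows by letting $r\to\infty$, since each $t_p(y)$ converges. ∎

To finish the proof of (2), reflect if necessary so that $l$ is finite and $y\le\bar y$. Write $C^U(y)=[L,U]$ and $w=w^U(L)$.

We first check that $w>1/2$. If $r$ is finite, symmetry gives $w^U(\bar y)=1/2$, and Lemma 1 gives $L(y)\le L(\bar y)<\bar y$. If $r=\infty$, then $G_\theta\to I$ uniformly as $\theta\to\infty$, so $w^U(\theta)\to1/2$. In both cases the claim follows from Lemma 5.

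Lemma 5 also gives $w^U(U)<w$. Applying Lemma 7 with $p=\alpha(1-w)$, we obtain
$$
|C^U(y)|=t_{1-\alpha w^U(U)}-t_{\alpha(1-w)}>t_{1-\alpha w}-t_{\alpha(1-w)}\ge t_{1-\alpha/2}-t_{\alpha/2}=|C^E(y)| .
$$
This completes the proof of Theorem 1. ∎

## Appendix C. Proofs of the optimality results

By reflection and translation, take $l=0$. We repeatedly exchange integration over $y$ and $\theta$, as in Pratt (1961).

### C.1 First statement of Theorem 2

We use the limiting Bayes argument of Blyth (1951). Write $A^F(\theta)=S\cap[\theta-d,\theta+d]$, where $d=d(\theta)$ is positive and continuous. Let $A(\theta)$ be the acceptance region of $C$. For small $\epsilon>0$, define
$$
m_\epsilon(y)=\begin{cases}\mathbf 1(\epsilon<y<r-\epsilon),&r<\infty,\\ e^{-\epsilon y}\,\mathbf 1(y>\epsilon),&r=\infty,\end{cases}
\qquad
\Delta_\epsilon(\theta)=\int_{A(\theta)}m_\epsilon-\int_{A^F(\theta)}m_\epsilon .
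$$
By (10), $\int|C^F|m_\epsilon<\infty$. The hypothesis therefore gives $\int\Delta_\epsilon(\theta)\,d\theta\le0$.

Let $g$ be any nonnegative multiple of $f_\theta$. Since $C$ is valid and $C^F$ is exact,
$$
\Delta_\epsilon(\theta)\ge\int_S(\mathbf 1_{A(\theta)}-\mathbf 1_{A^F(\theta)})(m_\epsilon-g)\ge-\int_B|m_\epsilon-g|. \tag{12}
$$
Here $B$ consists of the points of $A^F(\theta)$ where $m_\epsilon>g$ and the other points of $S$ where $m_\epsilon<g$. We show that the negative part of $\Delta_\epsilon$ has integral $O(\epsilon)$.

*Bounded $S$.* Take $g(y)=\phi(y-\theta)/\phi(d)$. Then $B$ lies within $\epsilon$ of the endpoints of $S$, and $g\le1$ on $B$. So $\Delta_\epsilon\ge-2\epsilon$.

For $\theta$ sufficiently negative, $A^F(\theta)=(0,\beta]$ with $\beta\le r/4$. If $\beta\le\epsilon$, then $\Delta_\epsilon\ge0$. Otherwise $B\subset[r-\epsilon,r)$, and there $g\le e^{-|\theta|r/2}$ once $\epsilon\le r/4$. Large positive $\theta$ is symmetric. The integral of the negative part is thus $O(\epsilon)$.

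*Half-line.* For $\theta\le-1$, the ratio $m_\epsilon/f_\theta$ is nondecreasing and $A^F(\theta)$ is an initial segment of $S$. So $\Delta_\epsilon\ge0$ by the Neyman–Pearson lemma.

For $\theta>-1$, the function $d(\theta)$ is bounded above and away from zero, because it tends to $z$ at infinity. Take
$$
g(y)=e^{-\epsilon(\theta+d)}\phi(y-\theta)/\phi(d).
$$
Then $e^{-\epsilon y}\le g(y)$ exactly on $[\theta-d+2\epsilon,\ \theta+d]$. Hence
$$
B\subset(0,\epsilon]\cup[\theta-d,\ \theta-d+2\epsilon].
$$
After integration over $\theta$, the first piece contributes $O(\epsilon)$ to (12). On the rest of $B$ we have $0\le\log(m_\epsilon/g)\le2\epsilon d$. That piece contributes $O(\epsilon^2e^{-\epsilon\theta})$, whose integral over $\theta>-1$ is again $O(\epsilon)$.

As $\epsilon\downarrow0$, monotone convergence gives $\Delta_\epsilon(\theta)\to|A(\theta)|-|A^F(\theta)|$. By the Neyman–Pearson lemma this limit is nonnegative, and it vanishes only if the two regions agree almost everywhere. Fatou's lemma, applied to the positive parts, shows that the limit has integral zero. ∎

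### C.2 Behaviour near the boundary

**Lemma 8.** *For $j\in\{F,E,U\}$, we have $y\,|C^j(y)|\to\kappa_j$ as $y\downarrow0$. The reflected statement holds at a finite $r$. Each length is bounded away from the finite endpoints of $S$.*

*Proof.* Under $\theta=-\lambda$, the variable $\lambda Y$ has density proportional to $e^{-x-x^2/(2\lambda^2)}$ on $(0,\lambda r)$. As $\lambda\to\infty$, it converges in law to a standard exponential, and its mean converges too. In particular, $\lambda G_{-\lambda}(p)\to-(1-p)\log(1-p)$ uniformly.

The endpoints of $\lambda A(-\lambda)$ therefore converge. The limits are:

- $0$ and $\log(1/\alpha)$ for $C^F$;
- $-\log(1-\alpha/2)$ and $\log(2/\alpha)$ for $C^E$;
- $x_1$ and $x_2$ for $C^U$, by (5).

Inverting gives the first claim, where for $U^F$ we use the bound (10). For the last claim, $|C^U|$ is continuous by Lemma 1. On a half-line it tends to $2z$ at infinity, because the endpoints of $A(\theta)-\theta$ tend to $\pm z$. The other two lengths are smaller. ∎

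**Lemma 9.** *Let $m_S$ and $M$ be as in Theorem 3. As $\epsilon\downarrow0$, uniformly over valid $C$ and Borel sets $D$ with $\int_Dm_S\le\epsilon$,*
$$
\int_{S\setminus D}|C(y)|\,m_S(y)\,dy\ge\{M\kappa_F-o(1)\}\log(1/\epsilon).
$$

*Proof.* Put $m_0=m_S(0+)$ and fix $0<\eta<(1-\alpha)/2$. Choose a finite $\delta<r/2$ such that $m_S\ge(1-\eta)m_0$ on $(0,\delta)$. Then $|D\cap(0,\delta)|\le2\epsilon/m_0$.

By the exponential limit above, there is $\lambda_0$ such that for all $\lambda\ge\lambda_0$,
$$
f_{-\lambda}\le2\lambda,\qquad\Pr\nolimits_{-\lambda}(Y\ge\delta)\le\eta/2,\qquad F_{-\lambda}^{-1}(1-\alpha-\eta)\ge\frac1\lambda\log\frac1{\alpha+2\eta}.
$$
For $\lambda_0\le\lambda\le\eta m_0/(8\epsilon)$, the set $\{A(-\lambda)\cap(0,\delta)\}\setminus D$ thus has probability at least $1-\alpha-\eta$. Because $f_{-\lambda}$ is decreasing, the Lebesgue measure of this set is at least the quantile just displayed. Integrating over $\lambda$ gives
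$$
\int_{(0,\delta)\setminus D}|C|\,m_S\ge(1-\eta)\,m_0\,\log\frac1{\alpha+2\eta}\,\log\frac{\eta m_0}{8\epsilon\lambda_0}.
$$
Add the corresponding bound at $r$ if $r$ is finite. Then let $\epsilon\downarrow0$, followed by $\eta\downarrow0$. ∎

*Second statement of Theorem 2.* Take $m_S=f_0$. Let $D$ be the set of points within $\delta$ of a finite endpoint, and let $\epsilon=\int_Dm_S\sim M\delta$. By Lemma 8 and the hypothesis, the integral in Lemma 9 is at most $\{\rho'M\kappa_E+o(1)\}\log(1/\epsilon)$. Hence $\rho'\kappa_E\ge\kappa_F$. ∎

*Proof of Theorem 3.* By Lemma 8, the variable $V=|C^j(Y_1)|$ satisfies $x\Pr(V>x)\to M\kappa_j$ as $x\to\infty$. Cap each summand at $n(\log n)^{1/2}$. With probability tending to one, no summand changes. The capped sum has mean $\{M\kappa_j+o(1)\}\,n\log n$ and variance $O\{n^2(\log n)^{1/2}\}$. Chebyshev's inequality gives the first statement.

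For a valid $C$, put $V_i=\min\{|C(Y_i)|,n\}$ and $D=\{y:|C(y)|>n\}$. If $\int_Dm_S>(\log n)^2/n$, then $EV_1>(\log n)^2$. Otherwise Lemma 9 applies with $\epsilon=(\log n)^2/n$. In both cases,
$$
EV_1\ge\{M\kappa_F-o(1)\}\log n
$$
uniformly in $C$. Since $\operatorname{var}V_1\le nEV_1$, the ratio $\sum_iV_i/(nEV_1)$ has mean one and variance at most $1/EV_1\to0$. Combining this with the first statement for $j=F$ proves the second. ∎

## Appendix D. Proof of Theorem 4

If $S=\mathbb R$, both procedures equal $[y-z,y+z]$. Joshi (1969) proved that no valid procedure has expected length at most $2z$ for every $\theta$ and smaller for some $\theta$. So this interval is not improvable. If $S$ is any other interval, Theorem 1 applies.

Suppose now that $S$ has a gap $[g_1,g_2]$ between two adjacent components. Let $C=[L,U]$ be either standard procedure. We move coverage around a cycle of four points.

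*Step 1: choice of the cycle.* Since $F_0(g_1)=F_0(g_2)$, Lemma 1 shows that $U$ has the same limit $\theta^+$ on both sides of the gap. Likewise $L$ has a common limit $\theta^-<\theta^+$. Choose $y_1$ just below $g_1$ and $y_3$ just above $g_2$. Next choose
$$
\theta_1<U(y_1)<U(y_3)<\theta_2,\qquad\theta_4<L(y_1)<L(y_3)<\theta_3,
$$
with $\theta_1,\theta_2$ close to $\theta^+$ and $\theta_3,\theta_4$ close to $\theta^-$. By Lemma 1, there are $y_2,y_4\in S$ with
$$
\theta_1<L(y_2)<\theta_2<U(y_2),\qquad L(y_4)<\theta_4<U(y_4)<\theta_3 .
$$
These two points stay bounded as the approximations tighten. The four $y_j$ are distinct, as are the four $\theta_j$. With indices modulo 4, $\theta_j$ is interior to $C(y_j)$ and lies outside $C(y_{j+1})$.

*Step 2: the cycle gains probability.* Put $r_j=f_{\theta_j}(y_{j+1})/f_{\theta_j}(y_j)$. The quadratic terms cancel around the cycle, so
$$
\sum_{j=1}^4\log r_j=\sum_{j=1}^4\theta_j(y_{j+1}-y_j)\to(\theta^+-\theta^-)(g_2-g_1)>0 .
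$$
Fix the points so that $R=(r_1r_2r_3r_4)^{1/4}>1$. Choose positive numbers $\eta_j$ with $r_j\eta_{j+1}=R\eta_j$ for all four $j$, which is possible by the definition of $R$.

*Step 3: the exchange.* Let $I_j$ be the interval of length $\epsilon\eta_j$ centred at $y_j$. Let $T_j$ be the interval of length $\epsilon$ centred at $\theta_j$. For small $\epsilon$, the $I_j$ are disjoint subsets of $S$ and the $T_j$ are disjoint. Moreover, for $\theta\in T_j$, the region $A(\theta)$ contains $I_j$ and misses $I_{j+1}$. Uniformly in such $\theta$,
$$
\Pr\nolimits_\theta(I_{j+1})/\Pr\nolimits_\theta(I_j)\to R\qquad(\epsilon\downarrow0).
$$

For each $\theta\in T_j$, delete $I_j$ from $A(\theta)$ and add the initial segment of $I_{j+1}$ that has the same probability. Coverage remains exact. For small $\epsilon$, each added segment occupies at most a fixed fraction $q<1$ of $I_{j+1}$.

At $y\in I_j$, the confidence set loses $T_j$, of length $\epsilon$, and gains a subset of $T_{j-1}$, of length at most $\epsilon$. On the final fraction $1-q$ of $I_j$ it gains nothing. All other confidence sets are unchanged. So $C$ is improvable. ∎

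## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* 139, 305–358.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Crow, E. L. (1956). Confidence intervals for a proportion. *Biometrika* 43, 423–435.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* 40, 1042–1067.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* 116, 845–857.

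Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Ota, H. (2026). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* 34, 574–586.

Reid, S., Taylor, J. and Tibshirani, R. (2017). Post-selection point and interval estimation of signal sizes in Gaussian samples. *Canad. J. Statist.* 45, 128–148.

Sterne, T. E. (1954). Some remarks on confidence or fiducial limits. *Biometrika* 41, 275–278.

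Tate, R. F. and Klett, G. W. (1959). Optimal confidence intervals for the variance of a normal distribution. *J. Amer. Statist. Assoc.* 54, 674–682.

Tibshirani, R. J., Taylor, J., Lockhart, R. and Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. *J. Amer. Statist. Assoc.* 111, 600–620.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam.

Weinstein, A., Fithian, W. and Benjamini, Y. (2013). Selection adjusted confidence intervals with more power to determine the sign. *J. Amer. Statist. Assoc.* 108, 165–176.

Woody, S., Madrid Padilla, O. H. and Scott, J. G. (2022). Optimal post-selection inference for sparse signals: a nonparametric empirical Bayes approach. *Biometrika* 109, 1–16. arXiv:1810.11042.

Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105, 319–335.
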